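# Tight Frugality Bounds for Online Service-Constraint Incentive Mechanisms in Crowd Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crowd sensing platform must buy value $R$ from users who arrive over $T$ time steps. A mechanism has frugality ratio $\delta$ if it obtains value $R$ in expectation and pays at most the offline cost of value $\delta R$. Sun (2014) claimed $\delta=8$ for i.i.d. users and $\delta=24$ for random arrival order. We show that no constant is possible if the payment bound must hold surely or in expectation. For monotone submodular values, with each user worth at most $1$ and $R\ge1$, the optimal ratio in both models lies between $\sqrt{2T/R}-2$ and $\sqrt{2T/R}+24$. The lower bound holds even for identical tasks, without truthfulness, and with any fixed overpayment factor. The upper bound is attained by a deterministic, truthful, polynomial-time mechanism. We also study two relaxations: a small probability of overpayment, and access to past samples. For each we determine the optimal ratio to first order whenever it is large.

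## 1 Introduction

Crowd sensing applications, such as traffic monitoring and noise mapping, buy measurements from smartphone users. The users have private costs, and each must be accepted or rejected on arrival. Most incentive mechanisms for this setting maximize value under a given budget.

Sun [1] considers the reverse problem, in which the required service $R$ is given and the payment should be small. The payment is compared with the least offline cost of the larger service $\delta R$. Lemma 6 of [1] claims that the online mechanism SOS achieves $\delta=8$ in the i.i.d. model and $\delta=24$ in the secretary model.

However, a budget is known in advance, whereas this benchmark can collapse when good users arrive late. For example, let values be additive, let every cost be $1$, and let $m=\delta R\le T$ be an integer. In one instance all $T$ users have value $m/T$. In another, $m$ of them have value $1$ instead, so the benchmark is $m$. These $m$ users may come last. A mechanism that never overpays therefore hires at most $m$ of the first $T-m$ users of the first instance, and at most $2m$ users in total. Hence $R\le 2m^2/T$, that is, $\delta\ge\sqrt{T/(2R)}$.

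In this paper we determine the size of this obstacle, and how much of it remains under weaker payment guarantees. Throughout, the value is monotone submodular, each user is known to be worth at most $1$, $R\ge1$, and the service is required in expectation. Our contributions are as follows.

- If the payment bound holds surely or in expectation, the optimal ratio is $\sqrt{2T/R}+O(1)$ in both arrival models (Theorem 1). In particular, $\delta=8$ is impossible once $T\ge50R$, and $\delta=24$ is impossible once $T\ge338R$, however large $R$ is.
- If overpayment is allowed with probability $e^{-\ell R}$, the optimal ratio is $(1+o(1))\min\{\sqrt{2T/R},\ \ell/\ln\ell\}$ as $T/R$ and $\ell$ grow. It is bounded exactly when $\min\{T/R,\ell\}$ is bounded (Theorem 2).
- With $s$ past samples in the i.i.d. model and a bound on the expected payment, the optimal ratio is $(1+o(1))\,2T/(s+\sqrt{s^2+2TR})$ as this quantity grows. A constant ratio thus requires $s+R=\Omega(T)$ (Theorem 3).

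Section 2 reviews earlier work, and Section 3 gives the model. Sections 4 and 5 present the lower bounds and the mechanism. Section 6 shows that they match, and Section 7 concludes.

## 2 Background and Related Work

One line of work assumes a budget. Singer [2] introduced budget feasible mechanisms. Constant competitive ratios are known for monotone submodular values in random order [3], even with posted prices [4]. Such a mechanism can simply stop when its budget is spent.

The other line assumes a service constraint. The benchmark used here goes back to Singer and Mittal [5]. Constant frugality ratios are stated by Zhao, Ma and Liu [6] for additive tasks and by Sun [1] for submodular values. The analysis in [1] compares payments with a budget computed from a sample, and that budget can far exceed the offline benchmark. Our first lower bound applies both to [1] and to the homogeneous model of [6]. It does not contradict versions of their claims that allow a constant probability of overpayment. We know of no earlier lower bound for this ratio that grows with $T$.

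Related obstacles appear in cost prophet inequalities, where one item must be bought and the distributions are known. No constant approximation exists there [7, 8]. Azar and Biran [9] determine how many extra copies of the instance repair this. Their random-order lower bound, like our Lemma 4, uses an exponentially unlikely arrival pattern. For maximization, Correa et al. [10] show that a sublinear number of samples does not help.

Our mechanism uses the greedy threshold payments of [2], which also appear in the offline mechanism of [1]. From Kesselheim and Tönnis [11] we take the idea of rerunning an offline algorithm at each arrival and analyzing the result backwards in time. What we add is a reserve rule that keeps the total payment below a benchmark that is not yet known.

## 3 System Model and Problem Formulation

### 3.1 System Model

A set $\mathcal U$ of $T$ users arrives, one per step. A step without an arrival counts as a user of zero value. User $i$ has a private cost $c_i\ge0$ and submits a bid $b_i\ge0$. Only costs can be misreported.

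The value function $V$ is monotone and submodular, with $V(\emptyset)=0$ and $V(\{i\})\le1$. We write $V_i(X)=V(X\cup\{i\})-V(X)$. The platform knows $T$ and $R$, where $T\ge R\ge1$, and can evaluate $V$ on users it has seen. On each arrival it decides irrevocably whether to hire the user and what to pay. Let $S$ be the hired set and $P$ the total payment.

In the *secretary model*, a fixed set of users arrives in uniformly random order. In the *i.i.d. model*, profiles (a cost and the tasks offered) are drawn independently from an unknown distribution. Users have distinct identifiers, independent of the arrival order, which we use to break ties.

### 3.2 Problem Formulation

An instance is *admissible* for $\delta\ge1$ if $V(\mathcal U)\ge\delta R$ almost surely. Its benchmark is
$$C=\min\{c(X): X\subseteq\mathcal U,\ V(X)\ge\delta R\},\qquad c(X)=\sum_{i\in X}c_i .$$

**Definition 1.** A mechanism is *$\delta$-frugal* if, on every admissible instance, $\mathbb E V(S)\ge R$ and a specified one of the following guarantees holds:

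- *sure:* $P\le C$ with probability $1$;
- *mean:* $\mathbb EP\le\mathbb EC$;
- *risk $\eta$:* $\Pr[P>C]\le\eta$.

For $\kappa\ge1$, the *$\kappa$-relaxed* guarantee has $\kappa C$ in place of $C$.

Let $\delta^*$ be the infimum of the ratios attained by truthful, individually rational mechanisms, and put
$$\sigma=\sqrt{2T/R}.$$
A $\delta$-frugal mechanism is frugal for every larger ratio. If $\delta R>T$, no instance is admissible and the requirement is vacuous. The sure guarantee implies the other two. A guarantee in the secretary model implies the same guarantee in the i.i.d. model, by conditioning on the set of users.

In the i.i.d. model we also allow $s$ independent past profiles, which can be inspected but not hired. They occupy positions $1,\dots,s$ of a sequence of length $n=T+s$. Unless stated otherwise, $s=0$.

## 4 Lower Bounds under the Service Constraint

The results of this section hold in the i.i.d. model for every *purchasing rule*. By this we mean a randomized online algorithm that sees the true costs, makes nonnegative payments, and pays each hired user at least its cost.

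Let $m=\lceil\delta R\rceil\le T$ and $V(X)=\min\{|X|,m\}$. Every cost distribution is admissible, and $C$ is the sum of the $m$ smallest costs in $\mathcal U$. Lemmas 1–3 also hold, with the same proofs, for $V(X)=|X|$.

Let $c_t$ be the cost at position $t$. Call $t$ *safe* if at least $T-m+1$ of $c_1,\dots,c_t$ are at least $c_t$. When $s=0$, this says that fewer than $m$ users can turn out to be cheaper, whatever happens later. Define
$$\Psi=\frac{m(m+1)}{2T-m+1}.$$

**Lemma 1.** *The expected number of safe positions $t\le T$ whose cost differs from all earlier costs is at most $\Psi$.*

*Proof.* Among $t$ numbers, those that occur only once have distinct ranks, counted from the largest. At most $(t-T+m)^+$ of them have rank at least $T-m+1$. By exchangeability and then concavity, the expectation is at most
$$\sum_{j=1}^m\frac{j}{T-m+j}\le m\,\frac{(m+1)/2}{T-m+(m+1)/2}=\Psi. \tag{1}$$
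∎

The mean guarantee seems to permit an occasional unsafe hire. The next lemma shows that it does not, once the cost levels are spread widely enough.

**Lemma 2.** *Let a purchasing rule with $s\ge0$ samples satisfy the $\kappa$-relaxed mean guarantee. For $\beta\in(0,1)$, define*
$$\gamma=\frac{\beta}{3\kappa m(4n)^n},\qquad a_0=1,\qquad a_{j+1}=(\gamma a_j)^n .$$
*Given any history $c_1,\dots,c_t\in\{a_0,a_1,\dots\}$ in which $t$ is unsafe, the rule hires at position $t$ with probability less than $\beta$.*

*Proof.* Suppose it hires with probability at least $\beta$. Let $c_t=a_j$ and $\zeta=\gamma a_j\le1/2$. Call a cost *high* if it is at least $a_j$. The history has $h$ high entries, where $1\le h\le T-m$.

Define a cost distribution as follows. With probability $\zeta$, draw uniformly from the list of the $h$ high entries. Otherwise, draw uniformly from the list consisting of $a_{j+1}$ and the other $t-h$ entries. Both lists have length at most $n$, so the history occurs with probability at least $\zeta^{T-m}(2n)^{-n}$. Hence
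$$\mathbb EP\ge\beta a_j\zeta^{T-m}(2n)^{-n}=3\kappa m2^n\zeta^{T-m+1}.$$

We always have $C\le m$. Unless at least $T-m+1$ users of $\mathcal U$ have high costs, we have $C\le ma_{j+1}=m\zeta^n$. Thus
$$\mathbb EC\le m\zeta^n+m2^T\zeta^{T-m+1}\le2m2^n\zeta^{T-m+1}.$$
This contradicts $\mathbb EP\le\kappa\,\mathbb EC$. ∎

**Lemma 3.** *Let a purchasing rule be $\delta$-frugal with the $\kappa$-relaxed mean guarantee.*

*(a) If $s=0$, then $R\le\Psi$ and $\delta>\sigma-2$.*

*(b) For every $s\ge0$ and $\varepsilon\in(0,1)$ with $(1+\varepsilon)m\le T$,*
$$R\le\Psi+(1+\varepsilon)\frac{sm}{T}+\kappa m e^{-\varepsilon^2m/4}.$$

*Proof.* (a) Draw costs uniformly from $a_1,\dots,a_N$. A given cost equals an earlier one with probability at most $T/N$. By Lemmas 1 and 2,
$$R\le\mathbb E|S|\le\Psi+T^2/N+T\beta .$$
Letting $N\to\infty$ and $\beta\to0$ gives $R\le\Psi$. Since $R\ge1$ and $m<\delta R+1$,
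$$2TR\le m(m+1)+R(m-1)\le(m+R)^2<(\delta+2)^2R^2 .$$

(b) Put $q=(1+\varepsilon)m/T$. Let a cost be uniform on $a_1,\dots,a_N$ with probability $q$, and equal to $1$ otherwise. By the Chernoff bound, fewer than $m$ users have cost below $1$ with probability at most $e^{-\varepsilon^2m/4}$. So the expected number of hires of cost $1$ is at most
$$\mathbb EP\le\kappa\,\mathbb EC\le\kappa m\,(a_1+e^{-\varepsilon^2m/4}).$$
As in (a), the expected number of cheaper hires at positions $t\le T$ is at most $\Psi+T^2/N+T\beta$. At the $s$ later positions it is at most $sq$. Let $N\to\infty$ and $\beta\to0$, so that also $a_1\to0$. ∎

**Remark.** The mean guarantee also excludes consumer sovereignty for positive bids, another property listed in [1]. Take any history of length $t\le T-m$ with $c_t>0$. Draw costs uniformly from this history with probability $\zeta$, and let them be $0$ otherwise. Then $\mathbb EC=O(\zeta^{T-m+1})$ as $\zeta\to0$. Any positive chance of hiring at $t$ would give $\mathbb EP=\Omega(\zeta^{T-m})$. So all positive bids in the first $T-m$ steps must be rejected.

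**Lemma 4.** *Let $m\le T/2$. If a purchasing rule is $\delta$-frugal with the $\kappa$-relaxed guarantee of risk $\eta$, then*
$$R\le\max\{R/2,\Psi\}+2m\eta\,(8e\delta)^m .$$

*Proof.* Let $k=\max\{m,\lfloor RT/(2m)\rfloor\}$. Since $R\le m\le2\delta R$, we have $T/(8\delta)\le k\le T/2$.

In the *base run*, costs are uniform on $K,K^2,\dots,K^N$, where $K>\kappa m$. Say that a run *overpays* if $P>\kappa C$. When costs are powers of $K$, a run overpays whenever $m$ users are strictly cheaper than some hired user.

Call a hire at step $t$ *exposed* if $t\le T-k$, or if $k=m$ and $t$ is unsafe. Let $\mathcal E$ be the event that the base run makes an exposed hire.

Independently, put each step into a set $Z$ with probability $q=m/T\le1/2$. The *modified run* uses the same coins and costs, except that the costs in $Z$ are replaced by $1$. Its costs are again i.i.d., so it overpays with probability at most $\eta$. Fix a base run with an exposed hire at step $t$.

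- Suppose $t\le T-k$. If $Z$ is an $m$-subset of the last $k$ steps, the modified run makes the same hire and overpays. This has probability
$$\binom km q^m(1-q)^{T-m}\ge\Big(\frac{k}{eT}\Big)^m.$$
- Otherwise $k=m$, $T-t<m$, and $t$ is unsafe. Then at least $m-(T-t)$ earlier users are strictly cheaper. If $Z=\{t+1,\dots,T\}$, the modified run makes the same hire and overpays. This has probability
$$q^{T-t}(1-q)^t\ge q^m(1-q)^{T-m}\ge\Big(\frac k{eT}\Big)^m.$$

Hence $\Pr[\mathcal E]\le\eta(8e\delta)^m$.

Since $V\le m$, the base runs that lie in $\mathcal E$, overpay, or contain equal costs contribute at most $m(\Pr[\mathcal E]+\eta+T^2/N)$ to $\mathbb EV(S)$. Consider the remaining runs. If $k=m$, all their hires are safe, and they contribute at most $\Psi$ by Lemma 1. If $k>m$, each hired user is among the $m$ cheapest and arrives in the last $k$ steps, so they contribute at most $km/T\le R/2$. Let $N\to\infty$. ∎

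## 5 Online Mechanism under the Service Constraint

### 5.1 Mechanism Design

The *greedy order* on a set $A$ starts from $G=\emptyset$. It repeatedly adds the user $i\in A$ with $V_i(G)>0$ that minimizes $b_i/V_i(G)$, until no such user remains. For a picked user, let $y_i(A)=V(G)$ and $w_i(A)=V_i(G)$ at the moment it is picked. For other users, set $y_i(A)=\infty$ and $w_i(A)=0$. By submodularity:

- the intervals $[y_i,y_i+w_i)$ of the picked users partition $[0,V(A))$;
- $\sum_{i\in X}w_i(A)\le V(X)$ for every $X\subseteq A$.

Let $i_t$ be the user at position $t$, and let $A_t=\{i_1,\dots,i_t\}$. The mechanism has three parameters: a window $W=\{n-k+1,\dots,n\}$ with $1\le k\le n/2$ that contains no samples, targets $x_t>0$ for $t\in W$, and a *reserve* $\Delta$. They must satisfy
$$\Delta\ge20,\qquad\sum_{t\in W}\frac{x_t+1}{t}\le\frac\Delta6. \tag{2}$$

A user is hired if the greedy order on the users seen so far picks it before reaching the target. If unusually much has already been bought, the target is lowered by
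$$f(u)=\big((u+1-\Delta/2)^+\big)^2,$$
where $u$ measures the purchases so far. This makes the bounds on successive prices summable and loses little service.

**Algorithm 1 (Reserve Greedy).** Start with $S=\emptyset$ and $u=0$. At position $t$, with $i=i_t$:

1. Call $t$ *active* if $t\in W$ and $V(A_t)\ge x_t+1$. If $t$ is not active, reject $i$.
2. Set $x=x_t-f(u)$. If $y_i(A_t)\ge x$, reject $i$.
3. Otherwise, compute the greedy order on $A_{t-1}$. Let $G_h$ be its first $h$ picks, and let $\theta_h$ be the ratio of bid to marginal value of its next pick.
4. Hire $i$, pay $p_i=\max\{V_i(G_h)\theta_h: V(G_h)<x\}$, and increase $u$ by $w_i(A_t)$.

At an active position $V(A_{t-1})\ge x_t\ge x$, so every $\theta_h$ in line 4 exists.

### 5.2 Mechanism Analysis

**Lemma 5.** *Reserve Greedy is computationally efficient, truthful and individually rational.*

*Proof.* Each step computes at most two greedy orders, using $O(n^2)$ value queries. Whether $t$ is active does not depend on $b_i$, and neither do $x$ and the formula for $p_i$. If $t$ is inactive or $x\le0$, every bid is rejected.

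Otherwise, the greedy orders on $A_t$ and $A_{t-1}$ agree until $i$ is picked. If $b_i<p_i$, then $b_i<V_i(G_h)\theta_h$ for some $h$ with $V(G_h)<x$. So $i$ is picked no later than directly after $G_h$, and is hired. Conversely, a hired user is picked directly after some $G_h$ with $V(G_h)<x$, so $b_i\le V_i(G_h)\theta_h\le p_i$. Thus the user faces a price that does not depend on its bid. ∎

From now on, bids equal costs.

**Lemma 6.** *Fix an arrival sequence and a number $B$. Suppose that for each $t\in W$ some $X\subseteq A_{t-1}$ has $c(X)\le B$ and $V(X)\ge x_t+\Delta$. Then every $t\in W$ is active, and $P\le B$.*

*Proof.* Every $t\in W$ is active because $\Delta\ge1$. Let $i$ be hired at position $t$, picked directly after $G_g$, and put $w=w_i(A_t)=V_i(G_g)$. For $h<g$, user $i$ was passed over, so $V_i(G_h)\theta_h\le c_i\le w\theta_g$. For $h\ge g$, we have $V_i(G_h)\le w$. Hence
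$$p_i\le w\max\{\theta_h:V(G_h)<x\}.$$
For each such $h$, the greedy choice and submodularity give
$$B\ge c(X)\ge\theta_h\sum_{j\in X}V_j(G_h)\ge\theta_h\big(V(X)-V(G_h)\big)\ge\theta_h\big(\Delta+f(u)\big).$$
So $p_i\le wB/(\Delta+f(u))$.

Since $w\le1$, we have $f(u)\ge((v-\Delta/2)^+)^2$ for $v\in[u,u+w)$. These intervals are disjoint for different hires. Therefore
$$P\le B\int_0^\infty\frac{dv}{\Delta+((v-\Delta/2)^+)^2}=B\Big(\frac12+\frac{\pi}{2\sqrt\Delta}\Big)\le B. \qquad ∎$$

**Lemma 7.** *In either arrival model, if each $t\in W$ is active with probability at least $\alpha$, then*
$$\mathbb EV(S)\ge\alpha\,\frac{n-k}{n^2}\sum_{t\in W}x_t-\frac{k}{8(n-k)}.$$

The proof is given in Appendix A.

## 6 Frugality Evaluation

We now combine the lemmas. In each theorem, the upper bound is attained by Reserve Greedy. The lower bound holds for all purchasing rules and for the $\kappa$-relaxed guarantee with any fixed $\kappa$. All $o(1)$ terms are uniform in $R\ge1$. We write $O$ for a set attaining $C$.

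### 6.1 Sure and Mean Guarantees

**Theorem 1.** *For all $T\ge R\ge1$, in either arrival model, and under either the sure or the mean guarantee,*
$$\sqrt{2T/R}-2\ \le\ \delta^*\ \le\ \sqrt{2T/R}+24 .$$

*Proof.* If $\delta R\le T$, the lower bound is Lemma 3(a). Otherwise $\delta>\sigma^2/2>\sigma-2$.

For the upper bound, let $\delta=\sigma+24$. We may assume $\delta R\le T=\sigma^2R/2$, which gives $\sigma\ge8$. Choose
$$k=\lceil(\sigma+2)R\rceil,\qquad x_t=t-(T-k),\qquad\Delta=20R .$$
Then $k\le(\sigma+3)R$ and $k/T\le11/32$. Condition (2) holds because, by (1) with $k$ in place of $m$,
$$\sum_{t\in W}\frac{x_t+1}t\le\frac{(\sigma+3)(\sigma+4)}{\sigma^2-\sigma-3}R+\frac k{T-k}\le\frac{132}{53}R+\frac{11}{21}<\frac{20R}6 .$$

Only $T-t+1$ users lie outside $A_{t-1}$, and each is worth at most $1$. So in every arrival order,
$$V(O\cap A_{t-1})\ge\delta R-(T-t+1)=x_t+\delta R-k-1\ge x_t+\Delta .$$
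By Lemma 6, $P\le C$ surely, and Lemma 7 applies with $\alpha=1$. Since $T-k\ge T/2$,
$$\mathbb EV(S)\ge\frac{(T-k)k(k+1)}{2T^2}-\frac k{8(T-k)}\ge\frac{(T-k)k^2}{2T^2}.$$
The last expression increases in $k$ for $k\le2T/3$. At $k=(\sigma+2)R$ it equals
$$R\Big(1+\frac2\sigma\Big)^2\Big(1-\frac2\sigma-\frac4{\sigma^2}\Big)=R\Big[1+\frac2\sigma\Big(1-\frac4\sigma-\frac{12}{\sigma^2}-\frac8{\sigma^3}\Big)\Big]\ge R. \qquad ∎$$

### 6.2 Impact of the Overpayment Risk

**Theorem 2.** *Consider either arrival model with risk $\eta=e^{-\ell R}$. As $T/R\to\infty$ and $\ell\to\infty$,*
$$\delta^*=(1+o(1))\min\Big\{\sqrt{2T/R},\ \frac{\ell}{\ln\ell}\Big\}.$$
*If $\min\{T/R,\ell\}$ is bounded, then so is $\delta^*$.*

*Proof.* Fix $\varepsilon\in(0,1)$, and let $\delta=(1-\varepsilon)\min\{\sigma,\ell/\ln\ell\}$. Then $m=(1+o(1))\delta R=o(T)$, so $\Psi\le((1-\varepsilon)^2+o(1))R$. Moreover,
$$\ln\big(2m(8e\delta)^m\big)=(1+o(1))R\delta\ln\delta\le(1-\varepsilon+o(1))R\ell .$$
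The last term in Lemma 4 thus tends to $0$, and the inequality there fails. This proves the lower bound.

Theorem 1 gives the upper bound $\sigma+24$. For the other upper bound, let $\delta$ be large, and assume $M=\delta R\le T$. Choose
$$k=\Big\lceil\frac{5T\ln\delta}{\delta}\Big\rceil,\qquad x_t=\bar x=\frac M{\ln\delta},\qquad\Delta=78R .$$
Since $T\ge\delta$, we have $k/T\le6(\ln\delta)/\delta\le1/2$ and $5R\le k\bar x/T\le6R$. The sum in (2) is at most $12R+1\le\Delta/6$.

Order $O$ arbitrarily, take the successive marginal values, and scale them down to have sum $M$. This gives weights $\lambda_i\in[0,1]$ with $V(X)\ge\sum_{i\in X}\lambda_i$ for $X\subseteq O$. Give all other users weight $0$. Let $Y$ be the total weight that arrives in $W$, so $\mathbb EY\le6R\ln\delta$. Put $d=M-\bar x-\Delta=(1-o(1))M$.

The moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement [12, Theorem 4]. So the Chernoff bound applies, and as $\delta\to\infty$,
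$$\Pr[Y>d]\le(e\,\mathbb EY/d)^d\le\exp\big(-(1-o(1))R\delta\ln\delta\big). \tag{3}$$
If $Y\le d$, then $V(O\cap A_{T-k})\ge\bar x+\Delta$, and Lemma 6 gives $P\le C$. For large $\delta$, Lemma 7 applies with $\alpha=1/2$ and gives $\mathbb EV(S)\ge5R/4-1/8\ge R$.

For $\delta=(1+\varepsilon)\ell/\ln\ell$ and large $\ell$, the bound (3) is at most $e^{-\ell R}$. For bounded $\ell$, a sufficiently large constant $\delta$ has the same effect. ∎

### 6.3 Impact of Past Samples

**Theorem 3.** *Consider the i.i.d. model with $s$ samples and the mean guarantee. Let*
$$\delta_s=\frac{2T}{s+\sqrt{s^2+2TR}} .$$
*As $\delta_s\to\infty$, we have $\delta^*=(1+o(1))\delta_s$.*

*Proof.* The number $M=\delta_sR$ solves $M^2/2+sM=RT$. Hence $s/T\le1/\delta_s$ and $M/T\le2/\delta_s$. Fix $\varepsilon\in(0,1/2)$.

If $\delta=(1-\varepsilon)\delta_s$ were attainable, Lemma 3(b) would give
$$R\le(1+o(1))\frac{(1-\varepsilon)^2M^2/2+(1-\varepsilon^2)sM}{T}+o(1)\le(1-\varepsilon^2+o(1))R,$$
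a contradiction.

For $\delta=(1+2\varepsilon)\delta_s$, put $j=\lceil(1+\varepsilon)M\rceil$ and choose
$$k=s+j,\qquad x_t=\min\{j,\ t-T+j\},\qquad\Delta=24R .$$
Here $k=o(T)$, so $W$ contains no samples. For large $\delta_s$, we have $\delta R\ge j+1+\Delta$ and
$$(1+\varepsilon)RT\le\sum_{t\in W}x_t=\frac{j(j+1)}2+sj\le3RT .$$
The sum in (2) is then at most $(3RT+k)/(T-j)\le4R$, so (2) holds.

The first $T$ positions, samples included, have the same distribution as $\mathcal U$. Let $O'$ be a cheapest subset of $A_T$ of value at least $\delta R$. It exists almost surely, and $\mathbb Ec(O')=\mathbb EC$. For $t\in W$,
$$V(O'\cap A_{t-1})\ge\delta R-(T-t+1)^+\ge x_t+\Delta .$$
Lemma 6 gives $P\le c(O')$, and so $\mathbb EP\le\mathbb EC$. Lemma 7 with $\alpha=1$ gives $\mathbb EV(S)\ge(1+\varepsilon-o(1))R\ge R$. ∎

## 7 Conclusions

When payments must be bounded surely or in expectation, the constant frugality claimed in [1] cannot be attained, and the correct ratio is $\sqrt{2T/R}+O(1)$. Truthfulness, submodularity, polynomial time and a sure payment bound together add at most $26$ to the ratio needed for identical tasks with observable costs. A constant ratio returns if overpayment is tolerated with probability $e^{-O(R)}$, although we have not determined the best constant in that regime. Our sharp lower bounds use widely spread costs, and the best ratio for a prescribed cost range is also left open.

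## Appendix A: Proof of Lemma 7

Let $\mathcal F_t$ be the information consisting of the unordered set $A_t$ and the users $i_{t+1},\dots,i_n$. Given $\mathcal F_t$, the order of $A_t$ is uniform.

For $t\in W$ and $i\in A_t$, define a *credit* $z_i^t$. If $t$ is active and the greedy order on $A_t$ picks $i$, the credit is the length of $[y_i,y_i+w_i)\cap[0,x_t)$. Otherwise it is $0$. Credits depend only on the set $A_t$, and they satisfy
$$\sum_{i\in A_t}z_i^t=x_t\mathbf 1\{t\text{ active}\},\qquad\sum_{i\in X}z_i^t\le V(X)\quad(X\subseteq A_t). \tag{4}$$

Write $z_t=z^t_{i_t}$, and define
$$F_t=\min_{X\subseteq\{i_t,\dots,i_n\}}\Big(V(X)+\sum_{r\ge t,\ i_r\notin X}z_r\Big),\qquad F_{n+1}=0 .$$
Taking $X=S$ shows that
$$V(S)\ge F_{n-k+1}-\sum_{t\in W}z_t\mathbf 1\{i_t\notin S\}. \tag{5}$$
We bound the two terms in turn.

**The first term.** Condition on $\mathcal F_t$. Give each $i\in A_t$ the weight $z(i)=z_i^t$, and each $i_r$ with $r>t$ the weight $z(i_r)=z_r$. All these weights are determined by $\mathcal F_t$. Consider the standard convolution
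$$\widetilde V(Y)=\min_{X\subseteq Y}\big(V(X)+z(Y\setminus X)\big).$$
It is monotone, as one sees by intersecting a minimizer with a smaller set. It is submodular, as one sees by taking the union and intersection of two minimizers. By (4), $\widetilde V(A_t)=x_t\mathbf 1\{t\text{ active}\}$.

For $Y=\{i_{t+1},\dots,i_n\}$, we have $F_{t+1}=\widetilde V(Y)$ and $F_t=\widetilde V(Y\cup\{i_t\})$. Since $i_t$ is uniform in $A_t$,
$$\mathbb E[F_t-F_{t+1}\mid\mathcal F_t]=\frac1t\sum_{i\in A_t}\big(\widetilde V(Y\cup\{i\})-\widetilde V(Y)\big)\ge\frac{\widetilde V(A_t)-F_{t+1}}t .$$
Taking expectations and dividing by $t-1$ gives
$$\frac{\mathbb EF_t}{t-1}\ge\frac{\mathbb EF_{t+1}}t+\frac{\alpha x_t}{t(t-1)} .$$
Summing over $t\in W$, we obtain
$$\mathbb EF_{n-k+1}\ge\alpha\,\frac{n-k}{n^2}\sum_{t\in W}x_t . \tag{6}$$

**The second term.** For $r\in W$, let
$$\xi_r=w_{i_r}(A_r)\,\mathbf 1\{y_{i_r}(A_r)<x_r\}\in[0,1].$$
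At the start of position $t$, the counter $u$ is at most $U_t=\sum_{r\in W,\,r<t}\xi_r$.

The greedy intervals that start below $x_r$ have total length at most $x_r+1$. So $\mathbb E[\xi_r\mid\mathcal F_r]\le(x_r+1)/r$. Since $e^\xi\le1+(e-1)\xi$ on $[0,1]$,
$$\mathbb E[e^{\xi_r}\mid\mathcal F_r]\le\exp\big((e-1)(x_r+1)/r\big).$$
The variables $\xi_{r+1},\xi_{r+2},\dots$ are determined by $\mathcal F_r$, and so are $A_t$ and $i_t$ when $r<t$. We may therefore apply this bound for increasing $r$. By (2),
$$\mathbb E[e^{U_t}\mid A_t,i_t]\le e^{(e-1)\Delta/6}\le e^{0.3\Delta}.$$
For $v>0$, Markov's inequality and $\Delta\ge20$ give
$$\Pr[f(U_t)\ge v\mid A_t,i_t]=\Pr[U_t\ge\Delta/2-1+\sqrt v\mid A_t,i_t]\le e^{-3-\sqrt v}.$$

A user $i=i_t$ with positive credit is rejected only if $f(U_t)\ge x_t-y_i(A_t)>0$. Hence
$$\mathbb E\big[z_t\mathbf 1\{i_t\notin S\}\mid A_t\big]\le\frac1t\sum_{i:\,z_i^t>0}z_i^t\,e^{-3-\sqrt{x_t-y_i}}\le\frac{e^{-3}}t\int_0^{x_t}e^{-\sqrt{x_t-y}}\,dy\le\frac{2e^{-3}}t<\frac1{8t}.$$
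The middle inequality holds because the intervals $[y_i,y_i+z_i^t)$ are disjoint and the integrand increases in $y$.

Summing over $W$ bounds the expected second term of (5) by $k/(8(n-k))$. Together with (6), this proves the lemma. ∎
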